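# Classical query complexity of constant-coefficient elliptic problems and the quantum speedup in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum solvers for constant-coefficient elliptic equations can have a cost polynomial in the dimension $d$. We study when every classical algorithm is much slower. The operator is known, errors are relative to the norm of the solution operator, and a classical algorithm may evaluate the data and sample from their squares.

For $c+\sum_q\varphi(-\partial_q^2)$ on the unit cube, with Dirichlet conditions, $c\ge0$, and $\varphi$ convex and doubling, we determine the classical cost up to a constant in the exponent. At a sufficiently small fixed accuracy, estimating a linear functional takes $\exp(\Theta(\Gamma))$ queries, where $\Gamma$ is explicit and the lower bound applies once $\Gamma$ exceeds a constant. The same holds for sampling from the square of a solution that has at least a quarter of the largest possible norm. In both cases $\mathcal O(1)$ quantum queries suffice. For $\varphi(y)=y^{p/2}$ with $p\ge2$,
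$$
\Gamma=d^{1/2-1/p}.
$$
Thus reaction–diffusion has a dimension-independent classical cost, while $\sum_q\partial_q^4u=f$ needs $\exp(\Theta(d^{1/4}))$ queries.

For arbitrary convex homogeneous elliptic symbols of fixed order on $\mathbb R^d$, we show that the classical cost of a functional is quasi-polynomial exactly when the distance of the symbol from an isotropic one is polylogarithmic. Finally, functionals of the Q1 Galerkin solution of the Poisson equation on a fixed mesh require $\exp(\Omega(\sqrt d))$ classical queries at a small fixed accuracy, although quantum BPX circuits estimate them at polynomial cost.

## 1. Introduction

High dimension is a principal motivation for quantum elliptic solvers. Polynomial dependence on $d$ was obtained for the Poisson equation by Cao et al. [1] and for spectral discretizations by Childs, Liu, and Ostrander [2]. Deiml and Peterseim [3] removed the algebraic mesh dependence with a BPX preconditioner. Yang, Yu, and Zhang [4] made the dimension dependence of this construction explicit for $-\Delta u+cu=f$. They treat linear functionals and the preparation of a solution state in a local $L^2$-orthonormal basis.

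Such bounds are usually compared with a classical method that computes all $h^{-d}$ unknowns. This does not show that the requested output is classically hard. Montanaro and Pallister [5] found polynomial speedups in fixed dimension, where Heinrich [6] had determined randomized and quantum query rates. For the heat equation, Linden, Montanaro, and Shao [7] found at most a quadratic gain over the classical methods they considered. Wang, Adler, and Hu [8] give exponential lower bounds for quantum-inspired solvers of the assembled finite element system. Babbush et al. [9] prove an exponential separation for oscillator dynamics, with the hard instance encoded in the couplings. We know of no earlier superpolynomial separation from all classical algorithms for a known, coercive, constant-coefficient elliptic operator.

The output representation of [4] suggests the right comparison. Amplitudes in a local orthonormal basis describe the function itself, so a position measurement returns a point with density $u^2/\|u\|^2$. We give the classical algorithm the corresponding access to the data, namely point values and samples from the squared function [10]. We then study the two output tasks of [4] and obtain three main results.

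- **The sharp exponent for separable operators.** For the operators of the abstract, both tasks have classical cost $\exp(\Theta(\Gamma))$ at a small fixed accuracy, uniformly in $c\ge0$, once $\Gamma$ exceeds a constant (Theorem 5.1). For a fixed symbol and $c=0$, the cost is bounded in $d$ exactly when $\varphi(y)=\mathcal O(y)$ at infinity. For polynomial $\varphi$ and $c=0$, the hard functional instances are solved with $\mathcal O(1)$ quantum sign queries and $\operatorname{poly}(d)$ gates.

- **A geometric criterion for general convex symbols.** Let $P$ be a positive definite convex form of degree $2m$, and let $D$ be the Banach–Mazur distance of the norm $P^{1/(2m)}$ from Euclidean space. At a small fixed accuracy, functionals of $(1+P(-\mathrm i\nabla))^{-1}$ on $\mathbb R^d$ cost at most $\exp(\mathcal O(D^m\log 2d))$ queries. They cost at least $\exp(\Omega(D))$ once $D$ exceeds a constant (Theorem 5.2).

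- **A separation for the Q1 system itself.** For $c\ge0$ and $h\le1/4$, the Galerkin functional is classically easy at the level of the discretization error bound. An accuracy $k$ times smaller requires $\exp(\Omega(\sqrt k))$ queries, for $k$ between a constant and $d$ (Theorem 5.3). The circuits of [4] remain polynomial in this range.

Several tools are borrowed. The Monte Carlo estimator is that of Stahlke [11]. Correlated Gaussian signs underlie the Forrelation lower bounds [12, 13], and we round them by Krivine's method [14]. Markov's inequality and dual polynomials are used in the manner of [15, 16]. A spike in a Gaussian background is a standard hard instance for sketching [17]. Sketching also supplies precedents for the use of Lévy–Khintchine representations [18] and of Banach space geometry [19]. What we add are covariance families that depend analytically on the rate of high-frequency jumps, and matching approximations of the solution operator by signed convolutions.

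The separations are unconditional query bounds for discontinuous data. They do not assert hardness for data given by explicit formulas.

Section 2 defines the problems. Section 3 constructs the classical algorithms, and Section 4 constructs the hard data. The complexity theorems are proved in Section 5 and discussed in Section 6. Appendix A gives the gate count.

## 2. Elliptic problems and the query model

Norms and inner products of functions are those of $L^2$, and all data are real.

### 2.1 Solution operators

**Separable operators.** Let $\Omega=(0,1)^d$ and $e_k(x)=\sqrt2\sin(\pi kx)$. Fix an integer $m\ge1$, and assume that
$$
\varphi\text{ is convex},\qquad \varphi(0)=0,\qquad 0<\varphi(ty)\le t^m\varphi(y)\quad(y>0,\ t\ge1).\tag{2.1}
$$
Convexity also gives $\varphi(ty)\ge t\varphi(y)$ for $t\ge1$. For $c\ge0$, define
$$
\mathcal A=c+\sum_{q=1}^d\varphi(-\partial_q^2),\qquad \lambda=c+d\varphi(\pi^2),\qquad K_\varphi=\lambda\mathcal A^{-1},\tag{2.2}
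$$
where $\varphi(-\partial^2)e_k=\varphi(\pi^2k^2)e_k$. Then $\|K_\varphi\|=1$. The choice $\varphi(y)=y$ gives the problem of [4]. The choice $\varphi(y)=y^2$ gives $\sum_q\partial_q^4u+cu=f$, with $u=\partial_q^2u=0$ on the faces $x_q\in\{0,1\}$.

Define two frequencies $\sigma,b$ and a ratio $\Gamma$ by
$$
\varphi(\sigma^2)=\frac\lambda d,\qquad \varphi(b^2)=\lambda,\qquad \Gamma=\frac{\sqrt d\,\sigma}{b}.\tag{2.3}
$$
The energy $\lambda$ is reached either by frequency $\sigma$ in every coordinate or by frequency $b$ in one coordinate. We have $\pi\le\sigma\le b\le\sqrt d\,\sigma$, and hence $1\le\Gamma\le\sqrt d$.

**General convex symbols.** Let $\Omega=\mathbb R^d$, and let $P$ be a convex homogeneous polynomial of degree $2m$ that is positive away from the origin. Then $\|\xi\|_P=P(\xi)^{1/(2m)}$ is a norm. Set
$$
K_P=(1+P(-\mathrm i\nabla))^{-1}.
$$
Let $D$ be the least number for which some invertible matrix $A$ satisfies $|A\xi|\le\|\xi\|_P\le D|A\xi|$ for all $\xi$. Thus $D^{2m}$ is the ellipticity ratio in the best linear coordinates.

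**Q1 discretization.** Take $\varphi(y)=y$ and $h=2^{-L}\le1/4$. Let $V_h\subset H_0^1((0,1)^d)$ be the Q1 space, $\Pi_h$ its $L^2$ projection, and $\mathcal A_h$ the Galerkin operator. Set
$$
K_h=\lambda\mathcal A_h^{-1}\Pi_h,\qquad \lambda=c+d\pi^2.
$$
Conformity gives $0\preceq K_h\preceq I$.

### 2.2 Output tasks and oracle access

The inputs are unit vectors $f,g$. A classical query returns either the value of one of them at a chosen point, or an independent random point with density $f^2$ or $g^2$. Queries may be adaptive, and other computation is free. For a known contraction $K$, we consider two tasks.

1. *Functional estimation.* Return $\widehat J$ with $\mathbb E|\widehat J-(g,Kf)|\le\varepsilon$.
2. *Solution sampling.* Given that $\|Kf\|\ge1/4$, return a point whose law is within total variation distance $\varepsilon$ of the density $(Kf)^2/\|Kf\|^2$.

The least worst-case numbers of classical queries are denoted by $N^{\rm fun}_\varepsilon(K)$ and $N^{\rm sam}_\varepsilon(K)$.

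A quantum query applies a controlled unitary that prepares $|f\rangle$ or $|g\rangle$, or its inverse. Since $K$ is a block of a known unitary, $\mathcal O(1/\varepsilon)$ quantum queries suffice for either task. The first uses amplitude estimation [20], and the second uses postselection. For separable operators, the unitary is also inexpensive.

**Lemma 2.1 (Gate cost).** *On step functions over a mesh of width $2^{-L}$, the operator $K_\varphi$ has a block encoding with normalization $1$ and error $\varepsilon$. It uses $\operatorname{poly}(d,L,\log(1/\varepsilon))$ gates and two reversible evaluations of an eigenvalue of $K_\varphi$.*

The proof is in Appendix A.

## 3. Classical algorithms through signed kernels

### 3.1 Monte Carlo simulation

Let $\chi>0$ on $\Omega$. Consider a measure on triples $(x,y,s)\in\Omega\times\Omega\times\{\pm1\}$ whose marginals in $x$ and in $y$ both have density $\chi^2$. For $R>0$, define
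$$
V=R\,s\,\frac{\chi(x)f(y)}{\chi(y)},\qquad (Tf)(x)=\mathbb E[V\mid x].\tag{3.1}
$$

**Lemma 3.1 (Simulation of a signed kernel).** *The number $(g,Tf)$ can be estimated to accuracy $\varepsilon$ with $3\lceil R^2/\varepsilon^2\rceil$ queries. If $\|Tf\|\ge R/\kappa$, the density $(Tf)^2/\|Tf\|^2$ can be sampled to accuracy $\varepsilon<1$ with $\mathcal O(\kappa^4/\varepsilon)$ expected queries.*

*Proof.* The marginal conditions give $\int\mathbb E[V^2\mid x]\,\mathrm dx=R^2$. Draw $x$ from $g^2$, and draw $(y,s)$ conditionally on $x$. Then $V/g(x)$ has mean $(g,Tf)$ and second moment at most $R^2$. Averaging proves the first claim.

For sampling, draw $y$ from $f^2$ and then $(x,s)$ conditionally on $y$. This weights the original measure by $V^2/(R^2\chi(x)^2)$. Call the resulting value $V_1$, and draw $V_2,\dots,V_n$ independently given $x$. Accept $x$ with probability $(\sum_jV_j)^2/(n\sum_jV_j^2)$. By symmetry in the indices, the accepted point has subprobability density
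$$
R^{-2}\,\mathbb E\Big[\Big(\frac1n\sum_jV_j\Big)^2\Bigm|x\Big]=R^{-2}\Big((Tf)(x)^2+\frac1n\operatorname{Var}(V\mid x)\Big).
$$
The acceptance probability is at least $\kappa^{-2}$. The second term has relative mass at most $\kappa^2/n$. Take $n=\lceil\kappa^2/\varepsilon\rceil$ and repeat until acceptance. ∎

The following consequence of the Feynman–Kac formula is the baseline for the later results.

**Theorem 3.1 (Second-order equations).** *Let $\varphi(y)=y$. For $\varepsilon$ below an absolute constant, $N^{\rm fun}_\varepsilon(K_\varphi)=\Theta(\varepsilon^{-2})$, uniformly in $d$ and $c\ge0$. If $u=\mathcal A^{-1}f$ and $\kappa\ge\|f\|/(\lambda\|u\|)$, then $u^2/\|u\|^2$ can be sampled with $\mathcal O(\kappa^4/\varepsilon)$ expected queries.*

*Proof.* The kernel of $K_\varphi$ is symmetric and nonnegative, and $K_\varphi\chi=\chi$ for $\chi=e_1^{\otimes d}$. Apply Lemma 3.1 to the measure $\chi(x)K_\varphi(x,y)\chi(y)\,\mathrm dx\,\mathrm dy$, with $s=R=1$.

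For the lower bound, take $f=\chi$. Let $g$ equal $\chi$ times unknown signs on many sets of equal $\chi^2$-measure. The functional is then the mean of these signs, whose estimation needs $\Omega(\varepsilon^{-2})$ queries. ∎

The lower-bound argument applies to any $K$ having a nonnegative eigenfunction with eigenvalue at least $1/2$.

### 3.2 Approximation by signed convolutions

Let $\mathcal W$ be the algebra of Fourier transforms $\widehat\mu$ of finite, real, even measures on $\mathbb R^d$. Its norm $\|\widehat\mu\|_{\mathcal W}$ is the total variation of $\mu$. This norm is submultiplicative and invariant under invertible linear substitutions.

**Lemma 3.2 (Convolution kernels).** *Let $0<\varepsilon<1$ and $R=\|\widehat\mu\|_{\mathcal W}$. Suppose that one of the following holds.*

1. *$K=K_P$, and $\widehat\mu$ is uniformly within $\varepsilon/32$ of $1/(1+P)$.*
2. *$K=K_\varphi$, the function $\widehat\mu$ is even in each coordinate, and $\widehat\mu(\pi\boldsymbol k)$ is within $\varepsilon/32$ of the eigenvalue of $K_\varphi$ on $e_{k_1}\otimes\cdots\otimes e_{k_d}$ for all $\boldsymbol k$.*

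*Then both tasks can be solved with $\mathcal O((1+R)^4\varepsilon^{-2})$ queries.*

*Proof.* Put $Tf(x)=\int f(x+z)\,\mathrm d\mu(z)$, where on the cube $f$ is extended oddly across the faces. Then $\|K-T\|\le\varepsilon/32$.

This operator has the form (3.1) with $\chi=1$. Draw $z$ from $|\mu|/R$, and let $y=x+z$, reflected into $\Omega$ in the second case. The sign $s$ combines the sign of $\mu$ and the parity of the reflections. Lebesgue measure is preserved, in the second case because $|\mu|$ is invariant under coordinate reflections.

Under the sampling promise, $\|Tf\|\ge1/8$, and the two target densities are within distance $\varepsilon/4$. Apply Lemma 3.1 with accuracy $\varepsilon/4$. Stop the sampler at $2/\varepsilon$ times the bound on its expected cost. ∎

For $0\le c'\le1$, write $\Phi(x)=1/\max\{1,c'+x\}$ on $x\ge0$.

**Lemma 3.3 (Polynomial amplification).** *Let $H,G\in\mathcal W$ take values in $[0,1]$, with $\|H\|_{\mathcal W}\le1$ and $\|G\|_{\mathcal W}\le A$, where $A\ge1$. For $B\ge1$ and $0<\eta<1$, there is a polynomial $Q$ such that*
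$$
|HQ(G)-H\Phi(BG)|\le\eta,\qquad \|HQ(G)\|_{\mathcal W}\le5(7A)^{\lceil2\sqrt B/\eta\rceil}.
$$

*Proof.* Since $|\Phi'(x)|\sqrt x\le1$, the even periodic function $\theta\mapsto\Phi(B\sin^2(\theta/2))$ has Lipschitz constant at most $\sqrt B$. By the Jackson–Favard theorem [21], it is approximated within $\pi\sqrt B/(2n+2)$ by some $\sum_{j\le n}a_j\cos j\theta$. Take $n=\lceil2\sqrt B/\eta\rceil$. Then $|a_j|\le4$.

Set $Q(G)=\sum_ja_jT_j(1-2G)$, where $T_j$ is the Chebyshev polynomial. Since $\|1-2G\|_{\mathcal W}\le3A$, the three-term recurrence gives $\|T_j(1-2G)\|_{\mathcal W}\le(7A)^j$. Summation completes the proof. ∎

## 4. Hard data from analytic families of covariance kernels

All lower bounds in Section 5 use one construction. We vary a covariance kernel along a real parameter $z$, so that the mean response of $K$ changes quickly near $z=0$. If the kernel stays bounded for complex $z$, this change cannot be detected from a few point values.

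Let $K$ be a real contraction, and let $\chi\ge0$ be a unit vector supported in a compact box $\mathcal B$. Let $C_z(x,y)$ be continuous on $\{|z|\le r\}\times\mathcal B\times\mathcal B$ and holomorphic in $z$. Assume that

- **(a)** for $0\le z\le r$, the kernel $C_z$ is real and positive semidefinite, with $C_z(x,x)=1$;
- **(b)** $|C_z(x,y)|\le1$ for all complex $|z|\le r$.

For $0\le z\le r$, let $W_z$ be the operator with kernel $\chi(x)C_z(x,y)\chi(y)$. It is positive and has trace $1$. Define $F(z)=\operatorname{tr}(KW_z)$.

**Lemma 4.1 (Lower bound from an analytic family).** *Suppose that $0\le F\le M$ on $[0,r]$, and that $F(0)-F(z_0)\ge\Delta>0$ for some $0<z_0\le r/2$. Then, for $\varepsilon\le\Delta/50$,*
$$
N^{\rm fun}_\varepsilon(K)\ge\frac{\sqrt\Delta}{8}\,2^{\frac18\sqrt{\Delta r/(Mz_0)}}.\tag{4.1}
$$
*The bound holds for data equal to $\chi$ times cellwise constant signs. Any finite partition of $\mathcal B$ may be used on whose cells $1-C_z(x,y)\le\Delta^2/3200$ for all $0\le z\le r$.*

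*Proof.* **Step 1: Discretization.** Choose a point $x_i$ in each cell, and let $[x]$ be the chosen point in the cell of $x$. Let $\widetilde W_z$ have kernel $\chi(x)C_z([x],[y])\chi(y)$.

Write $C_z(x,y)=\langle\Theta(x),\Theta(y)\rangle$ with unit vectors $\Theta(x)$. Then $W_z=U^*U$ for $Uv=\int\chi v\,\Theta\,\mathrm dx$, and similarly $\widetilde W_z=\widetilde U^*\widetilde U$. Both factors have Hilbert–Schmidt norm $1$. Therefore the trace norm satisfies
$$
\|W_z-\widetilde W_z\|_1\le2\|U-\widetilde U\|_{\rm HS}\le2\sup_x\big(2-2C_z(x,[x])\big)^{1/2}\le\frac\Delta{20}.\tag{4.2}
$$
Refining the partition also shows that $F$ is continuous.

**Step 2: A kernel with small entries and a large response.** Suppose that a polynomial $Q$ of degree at most $n$ is within $\Delta/4$ of $F$ on $[0,r/2]$. Then $|Q|\le2M$ there, and $Q(0)-Q(z_0)\ge\Delta/2$. Markov's inequality [21] gives $|Q'|\le8n^2M/r$, so $n^2\ge\Delta r/(16Mz_0)$. Hence no such polynomial exists for
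$$
n=\Big\lceil\tfrac14\sqrt{\Delta r/(Mz_0)}\Big\rceil-1.
$$
By the Hahn–Banach theorem, there is a signed measure $\mu$ on $[0,r/2]$ of total variation $1$ that annihilates polynomials of degree at most $n$ and satisfies $\int F\,\mathrm d\mu\ge\Delta/4$. Define
$$
C_{ij}=\int C_z(x_i,x_j)\,\mathrm d\mu(z),\qquad A_{ij}=\int C_z(x_i,x_j)\,\mathrm d|\mu|(z).
$$
By (b) and Cauchy's estimates, the Taylor coefficient of order $\ell$ of $C_z(x_i,x_j)$ has modulus at most $r^{-\ell}$. Together with (4.2), this gives
$$
|C_{ij}|\le\sum_{\ell>n}2^{-\ell}=2^{-n},\qquad \sum_{i,j}C_{ij}\,(\chi\mathbf 1_i,K\chi\mathbf 1_j)\ge\frac\Delta5,\tag{4.3}
$$
where $\mathbf 1_i$ is the indicator of cell $i$. By (a), the block matrix $\left[\begin{smallmatrix}A&C\\C&A\end{smallmatrix}\right]$ is positive semidefinite with unit diagonal.

**Step 3: Random signs.** Let $\sinh a_0=1/2$, so that $0.48<a_0<0.5$. For $0\le\theta\le1$, define
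$$
\Sigma_\theta=\frac12I+\begin{bmatrix}\sinh(a_0A)&\theta\sin(a_0C)\\ \theta\sin(a_0C)&\sinh(a_0A)\end{bmatrix},
$$
with the functions applied entrywise. Entrywise powers preserve positive semidefiniteness. So does multiplying both off-diagonal blocks by a number in $[-1,1]$. Expanding the two power series shows that $\Sigma_\theta\succeq I/2$, and its diagonal entries equal $1$.

Let $(X,Y)$ be centered Gaussian with covariance $\Sigma_\theta$, and set
$$
g=\chi\sum_i\operatorname{sgn}(X_i)\mathbf 1_i,\qquad f=\chi\sum_j\operatorname{sgn}(Y_j)\mathbf 1_j.
$$
Standard Gaussians with correlation $\varrho$ have sign correlation $(2/\pi)\arcsin\varrho$. Hence (4.3) yields
$$
\mathbb E_0(g,Kf)=0,\qquad \mathbb E_1(g,Kf)\ge\frac{2a_0}{\pi}\cdot\frac\Delta5\ge0.06\,\Delta.
$$
We may restrict the output $\widehat J$ to $[-1,1]$. An algorithm with error at most $\Delta/50$ then satisfies
$$
\mathbb E_1\widehat J-\mathbb E_0\widehat J\ge0.02\,\Delta.\tag{4.4}
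$$

**Step 4: Adaptive queries.** Since $f^2=g^2=\chi^2$, samples carry no information. An evaluation reveals at most one sign, and we reveal the underlying Gaussian value as well. Fix all other randomness. We may assume that exactly $N$ distinct coordinates are read, where $N$ is at most the number of queries.

Let $\boldsymbol y\in\mathbb R^N$ be the sequence of observed values. It determines the queried indices and the corresponding principal submatrix $\Sigma=\Sigma_\theta(\boldsymbol y)$. Each index depends only on earlier values. Multiplying the conditional densities therefore gives the density of $\boldsymbol y$:
$$
p_\theta(\boldsymbol y)=(2\pi)^{-N/2}(\det\Sigma)^{-1/2}\exp\big(-\boldsymbol y^T\Sigma^{-1}\boldsymbol y/2\big).
$$
The quadratic form is the sum of the $N$ squared standardized innovations, so its expectation under $p_\theta$ is $N$.

The matrix $\dot\Sigma=\partial_\theta\Sigma$ has only off-diagonal blocks, with entries bounded by $\delta=2^{-n-1}$. Thus $\|\dot\Sigma\|\le\delta N/2$. Since $\Sigma^{-1}\preceq2I$,
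$$
|\partial_\theta\log p_\theta|=\frac12\Big|\boldsymbol y^T\Sigma^{-1}\dot\Sigma\Sigma^{-1}\boldsymbol y-\operatorname{tr}(\Sigma^{-1}\dot\Sigma)\Big|\le\frac{\delta N}2\big(\boldsymbol y^T\Sigma^{-1}\boldsymbol y+N\big).
$$
Integration gives $\|p_1-p_0\|_{L^1}\le\delta N^2$. Averaging over the fixed randomness and comparing with (4.4), we see that the number of queries is at least $(0.04\,\Delta\,2^n)^{1/2}$. This implies (4.1). ∎

## 5. Complexity analysis

### 5.1 Separable operators

**Theorem 5.1 (Sharp classical exponent).** *Assume (2.1). There are positive constants $\varepsilon_m,\alpha_m,\Gamma_m$, depending only on $m$, with the following property. For all $d\ge1$, $c\ge0$, and $0<\varepsilon\le\varepsilon_m$, each $N\in\{N^{\rm fun}_\varepsilon(K_\varphi),N^{\rm sam}_\varepsilon(K_\varphi)\}$ satisfies*
$$
N\le\exp\big(C(m,\varepsilon)\,\Gamma\big),\qquad\text{and}\qquad N\ge\exp(\alpha_m\Gamma)\quad\text{if }\Gamma\ge\Gamma_m.
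$$

*Proof.* Steps 1 and 2 prove the upper bound. Steps 3 and 4 prove the lower bounds.

**Step 1: A difference of two Lévy exponents.** Put $\phi(y)=\varphi(b^2y)/\lambda$ and $S(\xi)=\sum_q\phi(\xi_q^2)$. With $c'=c/\lambda$, the eigenvalues of $K_\varphi$ are $\Phi(S(\pi\boldsymbol k/b))$. We have $\phi(1)=1$ and $\phi(\Gamma^2/d)=1/d$. By convexity,
$$
\phi(|\xi|^2/d)\le S/d\le\phi\big(\max\{1,S\}\,\Gamma^2/d\big),
$$
and therefore
$$
|\xi|^2\le\Gamma^2\max\{1,S\}.\tag{5.1}
$$

Fix $0<\eta\le1/(2m+4)$, and let $y_0=\phi^{-1}(1/\eta)\ge1$. Define a positive measure $\vartheta$ on $[0,y_0]$ by $\vartheta([0,a])=\phi'(a+)$. The function $\int(y-a)_+\,\mathrm d\vartheta(a)$ is at most $\phi(y)$, with equality for $y\le y_0$. By (2.1), the total mass of $\vartheta$ is at most $m\phi(y_0)/y_0\le m/\eta$.

Choose a smooth even function $w$, depending only on $\eta$, that equals $1+\eta$ for large $|t|$ and satisfies
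$$
\min\{t^2,1\}\le w(t)\le\min\{t^2,1+\eta\}.
$$
Then $w(t)=\int(1-\cos tx)\,\nu(x)\,\mathrm dx$ for a real even Schwartz function $\nu$. Define
$$
\psi(t)=\int\big(t^2-a\,w(t/\sqrt a)\big)\,\mathrm d\vartheta(a),\qquad
\psi_1(t)=\iint a\big(1-\cos(tx/\sqrt a)\big)|\nu(x)|\,\mathrm dx\,\mathrm d\vartheta(a),
$$
where the terms containing the factor $a$ vanish at $a=0$.

The first integrand lies between $(t^2-(1+\eta)a)_+$ and $(t^2-a)_+$. For $t^2\le y_0$, the lower bound integrates to $(1+\eta)\phi(t^2/(1+\eta))\ge(1-m\eta)\phi(t^2)$. That lower bound is also nondecreasing in $t^2$. Consequently, $U(\xi)=\sum_q\psi(\xi_q)$ satisfies
$$
(1-m\eta)\min\{S,1/\eta\}\le U\le S.\tag{5.2}
$$
Moreover, $0\le\psi_1(t)\le C_1t^2$ with $C_1=C_1(m,\eta)\ge1$.

Both $\psi_1$ and $\psi_1+\psi$ are Lévy–Khintchine exponents. Indeed, the second is a nonnegative multiple of $t^2$ plus the double integral with $|\nu|-\nu\ge0$ in place of $|\nu|$. Hence $e^{-\psi_1/B}$ and $e^{-(\psi_1+\psi)/B}$ are characteristic functions of symmetric probability measures for every $B>0$.

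**Step 2: Approximation of the resolvent.** Take $B=C_1\Gamma^2/\eta^2$, and set
$$
H=\exp\Big(-\frac1B\sum_q\psi_1(\xi_q)\Big),\qquad G=H\big(1-e^{-U/B}\big).
$$
These functions take values in $[0,1]$ and are even in each coordinate. By Step 1, $\|H\|_{\mathcal W}=1$ and $\|G\|_{\mathcal W}\le2$, in every dimension.

If $S\le1/\eta$, then (5.1) gives $H\ge1-\eta$, and $U/B\le\eta$. By (5.2),
$$
(1-(m+2)\eta)S\le BG\le S.
$$
Since $\Phi(x)\le\Phi(tx)\le\Phi(x)/t$ for $0<t\le1$, we obtain $|H\Phi(BG)-\Phi(S)|\le2(m+2)\eta$.

If $S>1/\eta$, then $\Phi(S)\le\eta$ and $U\ge1/(2\eta)$. In this case,
$$
H\Phi(BG)\le\frac1{B(1-e^{-U/B})}\le\frac1B+\frac1U\le3\eta.
$$

Lemma 3.3 now approximates $\Phi(S)$ uniformly within $(2m+5)\eta$ by a function of $\mathcal W$-norm at most $\exp(C(m,\eta)\Gamma)$. Choose $(2m+5)\eta=\varepsilon/32$, substitute $\xi/b$ for $\xi$, and apply Lemma 3.2.

**Step 3: The lower bound for functionals.** We prove a slightly more general statement for use in Step 4. Let $d/2\le d'\le d$, and consider $K=\Xi\big(\sum_{q=1}^{d'}\varphi(-\partial_q^2)\big)$ on $(0,1)^{d'}$. Assume that, on the spectrum,
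$$
\Big(\frac{\lambda}{4^m\lambda+x}\Big)^2\le\Xi(x)\le\min\Big\{1,\frac\lambda x\Big\}.\tag{5.3}
$$
The operator $K_\varphi$ is of this form with $d'=d$.

Fix a nonnegative unit vector $\chi_1\in C_c^\infty(0,1)$, and put $v_\xi(x)=\chi_1(x)e^{\mathrm i\xi x}$. Let $\omega=\beta b$, where $\beta\ge4$ will depend only on $m$. Let $\xi$ be centered Gaussian with variance $\sigma^2$. With an independent random sign, define
$$
\rho_0=\mathbb E|v_\xi\rangle\langle v_\xi|,\qquad \rho_1=\mathbb E|v_{\xi\pm\omega}\rangle\langle v_{\xi\pm\omega}|,\qquad \rho_z=(1-z)\rho_0+z\rho_1.
$$
The kernel of $\rho_z$ is $\chi_1(x)\chi_1(y)\gamma_z(x-y)$, where
$$
\gamma_z(t)=e^{-\sigma^2t^2/2}\big(1-z(1-\cos\omega t)\big).
$$
For complex $|z|\le r:=\sigma^2/\omega^2$, we have
$$
|\gamma_z(t)|\le e^{-\sigma^2t^2/2}(1+\sigma^2t^2/2)\le1.
$$
Thus $W_z=\rho_z^{\otimes d'}$ satisfies (a) and (b). Its response is
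$$
F(z)=\mathbb E\,\Xi\Big(\sum_q\varphi(\pi^2k_q^2)\Big),
$$
where the $k_q$ are independent and $\Pr(k_q=k)=(e_k,\rho_ze_k)$.

At $z=0$, compact support of $\chi_1$ and $\sigma\ge\pi$ give
$$
\mathbb E(\pi k_q)^{2m}=\mathbb E\|v_\xi^{(m)}\|^2\le C_m\sigma^{2m}.
$$
Since $\varphi(y)\le\varphi(\sigma^2)(1+(y/\sigma^2)^m)$, the expected argument of $\Xi$ is at most $(1+C_m)\lambda$. Jensen's inequality, applied to the convex lower bound in (5.3), yields
$$
F(0)\ge a:=(4^m+1+C_m)^{-2}.
$$

Next consider $\rho_1$. With probability at least $3/4$ we have $|\xi|\le2\sigma$, and hence $|\xi\pm\omega|\ge\omega/2$. Integration by parts then gives $|(e_k,v_{\xi\pm\omega})|\le C/\omega$ for $\pi k\le\omega/4$. These modes have total mass at most $C'/\omega$, which is at most $1/3$ for large $\beta$. Therefore $\pi k>\omega/4$ has probability at least $1/2$ under $\rho_1$.

If this occurs in any coordinate, then $\Xi\le\lambda/\varphi(\beta^2b^2/16)\le16/\beta^2$. It follows that
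$$
F(z)\le(1-z/2)^{d'}+16/\beta^2\le e^{-zd/4}+16/\beta^2.
$$
Choose $\beta$ so that also $16/\beta^2\le a/4$, and let $z_0=(4/d)\log(4/a)$. Then
$$
F(0)-F(z_0)\ge\frac a2,\qquad \frac r{z_0}=\frac{\Gamma^2}{4\beta^2\log(4/a)}.
$$
For large $\Gamma$, Lemma 4.1 applies with $M=1$ and $\Delta=a/2$. It gives $\exp(\Omega_m(\Gamma))$ queries at accuracy $a/100$.

**Step 4: The lower bound for sampling.** Since $\Gamma\le\sqrt d$, we may assume $d\ge4^{m+1}$. For $j=1,2$, define on the last $d-2$ coordinates
$$
K_j=\lambda\Big(c+\varphi(j^2\pi^2)+\varphi(\pi^2)+\sum_{q\ge3}\varphi(-\partial_q^2)\Big)^{-1}.
$$
The product $K_1K_2$ satisfies (5.3). Given unit vectors $f,g$ on these coordinates, form the unit vectors
$$
f^\pm=\tfrac12\big[e_1\otimes e_1\otimes f+e_2\otimes e_1\otimes g+(e_1\pm e_2)\otimes e_2\otimes e_1^{\otimes(d-2)}\big].
$$
An evaluation of $f^\pm$ costs two queries. Moreover, $(f^\pm)^2$ is bounded by the sum of the squares of the four unit vectors in the bracket. Rejection sampling from their uniform mixture therefore simulates a sample with $\mathcal O(1)$ expected queries.

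The last two vectors are eigenfunctions of $K_\varphi$, with eigenvalues $\mu_1,\mu_2\ge(1+2\cdot4^m/d)^{-1}\ge2/3$. Hence $u^\pm=K_\varphi f^\pm$ satisfies $\|u^+\|^2=\|u^-\|^2\ge2/9$, and the sampling promise holds.

Put $J=(g,K_1K_2f)$. Since $\int_0^1\cos(\pi x)e_1e_2\,\mathrm dx=1/2$ and $\int_0^1\cos(\pi x)e_j^2\,\mathrm dx=0$,
$$
t_\pm:=\int\cos(\pi x_1)\frac{(u^\pm)^2}{\|u^\pm\|^2}\,\mathrm dx=\frac{J\pm\mu_1\mu_2}{4\|u^+\|^2}.
$$
In particular, $t_+-t_-\ge2/9$, and
$$
J=\mu_1\mu_2\,\frac{t_++t_-}{\max\{t_+-t_-,\,2/9\}}.
$$
The right-hand side is Lipschitz on $[-1,1]^2$. Thus $\mathcal O(\varepsilon_m^{-2})$ runs of a sampler with error at most $\varepsilon_m$ estimate $J$ with mean error $\mathcal O(\varepsilon_m)$.

Stop the simulation at $1/\varepsilon_m$ times the bound on its expected cost, and restrict the output to $[-1,1]$. This adds $\mathcal O(\varepsilon_m)$ to the error. For small enough $\varepsilon_m$, Step 3 applies to the resulting algorithm and gives the stated lower bound. ∎

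**Remark 5.1 (Gate cost on the hard instances).** In Step 3, $1-C_z(x,y)\le\sigma^2|x-y|^2$ for $0\le z\le r$. The hard data are therefore $\chi_1^{\otimes d}$ times signs on a dyadic mesh of width $\Theta_m(1/(\sigma\sqrt d))$. Replacing $\chi_1$ by a step function of width $\mathcal O(\varepsilon/\sqrt d)$ changes them by $\mathcal O(\varepsilon)$. The resulting states are prepared with one sign query and $\operatorname{poly}(d,\log\sigma,1/\varepsilon)$ gates.

For a fixed polynomial $\varphi$, $c=0$, and fixed $\varepsilon$, Lemma 2.1 then gives a quantum algorithm with $\mathcal O(1)$ sign queries and $\operatorname{poly}(d)$ gates. Thus the separation also holds when both algorithms access the same table of signs.

The following values of $\Gamma$ follow from (2.3). The last two rows take $c=0$.

| Symbol $\varphi(y)$ | $\Gamma$ |
|---|---|
| $y$ | $1$ |
| $y^{p/2}$, $p\ge2$ | $d^{1/2-1/p}$ |
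| $y+\tau y^2$, $0\le\tau\le1$ | $\Theta(1+(\tau d)^{1/4})$ |
| $y\log^\tau(e+y)$, fixed $\tau\ge0$ | $\Theta(\log^{\tau/2}(2d))$ |

The third row shows that any fixed fourth-order perturbation of this form destroys the dimension-independent simulation. In general,
$$
\Gamma^2=\frac{\varphi(b^2)/b^2}{\varphi(\sigma^2)/\sigma^2}.
$$
For fixed $\varphi$ and $c=0$, this is bounded in $d$ exactly when $\varphi(y)=\mathcal O(y)$ at infinity.

### 5.2 General convex symbols

**Theorem 5.2 (Distance from an isotropic operator).** *Let $P$ be a positive definite convex form of degree $2m$ on $\mathbb R^d$, and let $0<\varepsilon\le1/300$. Then*
$$
N^{\rm fun}_\varepsilon(K_P)\le\exp\big(C(m,\varepsilon)\,D^m\log(2d)\big).
$$
*There are positive constants $\alpha_m'$ and $D_m$, depending only on $m$, such that*
$$
N^{\rm fun}_\varepsilon(K_P)\ge\exp(\alpha_m'D)\qquad\text{if }D\ge D_m.
$$

*Proof.* Let $\check P$ be the symmetric multilinear form of $P$. For any norm with $P(\xi)\le\|\xi\|^{2m}$, the polarization formula gives
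$$
|\check P(v_1,\dots,v_{2m})|\le e^{2m}\prod_i\|v_i\|.\tag{5.4}
$$

**Step 1: The upper bound.** After a linear substitution, we may assume $P(\xi)\le|\xi|^{2m}\le D^{2m}P(\xi)$. For $\eta=\varepsilon/64$, put
$$
H=e^{-\eta|\xi|^2/D^2},\qquad B=m!\,(D^2/\eta)^m,\qquad G=HP/B.
$$
Then $0\le G\le1$, and $G$ is a dilation of $P(\xi)e^{-|\xi|^2}/m!$. By (5.4), $P$ is a sum of $d^{2m}$ monomials with coefficients bounded by $e^{2m}$. Each monomial times the Gaussian is, up to sign, the Fourier transform of a derivative of order $2m$ of a Gaussian density. Hence $\|G\|_{\mathcal W}\le C_md^{2m}$.

With $c'=1$, we have
$$
0\le\frac1{1+P}-H\Phi(BG)=\frac{1-H}{(1+P)(1+HP)}\le\frac{\eta P^{1/m}}{1+P}\le\eta.
$$
Lemmas 3.3 and 3.2 give the upper bound.

**Step 2: Type and cotype.** Let $\zeta_i$ be independent standard Gaussians. Let $\mathsf T$ and $\mathsf C$ be the least constants such that, for all finite families $(v_i)$,
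$$
\mathsf C^{-2}\sum_i\|v_i\|_P^2\le\mathbb E\Big\|\sum_i\zeta_iv_i\Big\|_P^2\le\mathsf T^2\sum_i\|v_i\|_P^2.
$$
Kwapień's theorem, in its Gaussian form [22], states that $D\le\mathsf T\mathsf C$. Wick's formula and (5.4) give
$$
\mathbb E\,P\Big(\sum_i\zeta_iv_i\Big)=(2m-1)!!\sum_{i_1,\dots,i_m}\check P(v_{i_1},v_{i_1},\dots,v_{i_m},v_{i_m})\le\Big(2me^2\sum_i\|v_i\|_P^2\Big)^m.
$$
Thus $\mathsf T\le e\sqrt{2m}$ and $\mathsf C\ge D/(e\sqrt{2m})$.

Choose nonzero vectors $v_i$ for which $Z=\sum_i\zeta_iv_i$ satisfies
$$
\mathbb E\|Z\|_P^2=\frac1{400},\qquad \Lambda:=\sum_i\|v_i\|_P^2\ge\frac{\mathsf C^2}{800}.
$$

**Step 3: The analytic family.** Let $Y=\pm3v_i/\|v_i\|_P$, with a uniform sign and with $i$ chosen with probability $\|v_i\|_P^2/\Lambda$. Writing $t=x-y$, define
$$
C_z(x,y)=\exp\Big(-\frac12\sum_i(v_i\cdot t)^2-z\,\mathbb E\big(1-\cos(Y\cdot t)\big)\Big).
$$
Since $\mathbb E(1-\cos(Y\cdot t))\le\frac9{2\Lambda}\sum_i(v_i\cdot t)^2$, condition (b) holds with $r=\Lambda/9$.

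For $z\ge0$, this kernel is the characteristic function of $Z+Y_1+\dots+Y_{\mathsf n}$. Here the $Y_j$ are independent copies of $Y$, and $\mathsf n$ is Poisson with mean $z$. Hence (a) holds as well.

Let $\chi$ be a smooth nonnegative bump of unit norm, and let $Z'$ have density proportional to $|\widehat\chi|^2$. Dilate $\chi$ until $\mathbb E\|Z'\|_P\le1/20$. Then
$$
F(z)=\mathbb E\,\frac1{1+P(Z+Z'+Y_1+\dots+Y_{\mathsf n})}.
$$
The inequality $1/(1+P(\xi))\ge1-\|\xi\|_P$ gives $F(0)\ge0.9$.

For every $\xi$, at least one of $\|\xi\pm Y_1\|_P$ is at least $3$. Conditional on $\mathsf n\ge1$, the expectation defining $F$ is therefore at most $0.55$. Thus
$$
F(1)\le e^{-1}+0.55(1-e^{-1})<0.72.
$$
For large $D$, apply Lemma 4.1 with $M=z_0=1$ and $\Delta=1/6$. Since $r\ge\mathsf C^2/7200$, the lower bound follows. ∎

Consider a sequence of such forms of fixed degree, at a fixed accuracy $\varepsilon\le1/300$. The classical cost is quasi-polynomial in $d$ if and only if $D$ is polylogarithmic. It is $\exp(d^{\Omega(1)})$ if and only if $D=d^{\Omega(1)}$. The quantum query count is $\mathcal O(1)$ throughout.

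### 5.3 The Q1 Galerkin solution

The Galerkin operator contains a tensor product of $L^2$ projections, each with a sign-changing kernel. This makes the discrete problem harder than the equation it approximates.

**Theorem 5.3 (Accuracy below the discretization error).** *There are absolute positive constants $\varepsilon_0,\alpha_0,k_0$ such that the following statements hold for all $d\ge1$, $c\ge0$, $h=2^{-L}\le1/4$, and $0<\varepsilon\le\varepsilon_0$.*

1. *If $\varepsilon\ge8\lambda h^2$, then $N^{\rm fun}_\varepsilon(K_h)=\mathcal O(\varepsilon^{-2})$.*
2. *If $k_*:=\min\{d,\lambda h^2/\varepsilon\}\ge k_0$, then $N^{\rm fun}_\varepsilon(K_h)\ge\exp(\alpha_0\sqrt{k_*})$.*

*Proof.* **Step 1: Discretization accuracy.** By [4, Lemma 2.1], $\|u-u_h\|\le3h^2\|u\|_{H^2}$. The sine expansion gives $\|u\|_{H^2}^2\le(1+\pi^{-2}+\pi^{-4})\|f\|^2$. Hence $K_h$ is within $4\lambda h^2$ of the continuous solution operator. Theorem 3.1 proves the first statement.

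**Step 2: A one-dimensional family.** Let $\Pi$ be the one-dimensional finite element projection, of rank $n=2^L-1$, and set $\rho_0=\Pi/n$. Let $\boldsymbol\phi(x)\in\mathbb R^n$ collect the nodal basis functions, and let $M_h$ be their mass matrix. The kernel of $\Pi$ is $\boldsymbol\phi(x)^TM_h^{-1}\boldsymbol\phi(y)$.

Denote by $\bar x$ the point of $[h,1-h]$ nearest to $x$. Then $\boldsymbol\phi(x)$ is a nonnegative multiple of $\boldsymbol\phi(\bar x)$. The kernel of $\rho_0$ is therefore $\chi_1(x)\chi_1(y)\gamma(x,y)$, where $\chi_1(x)^2=\Pi(x,x)/n$. Here $\gamma(x,y)$ is the cosine of the angle between $\boldsymbol\phi(\bar x)$ and $\boldsymbol\phi(\bar y)$ in the $M_h^{-1}$ inner product.

Put $\delta(x,y)=\min\{1,|\bar x-\bar y|/h\}$. If $|\bar x-\bar y|\ge2h$, the two vectors have disjoint supports. Otherwise they are probability vectors on at most four nodes, with barycenters $\bar x$ and $\bar y$. Their Euclidean distance is then at least a constant times $\delta$, and it is comparable to the sine of their Euclidean angle. In both cases that sine is at least a constant times $\delta$.

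The condition number of $M_h$ is at most $3$, so changing the inner product decreases the squared sine by at most a factor of $3$. Consequently,
$$
|\gamma(x,y)|\le1-a_1\delta(x,y)^2
$$
for an absolute constant $0<a_1\le1$.

Let $\mathcal U$ denote multiplication by $e^{2\pi\mathrm i\bar x/h}$, and define
$$
\rho_1=\tfrac12(\mathcal U\rho_0\mathcal U^*+\mathcal U^*\rho_0\mathcal U),\qquad \rho_z=(1-z)\rho_0+z\rho_1.
$$
The normalized kernel of $\rho_z$ is
$$
\gamma(x,y)\big[1-z\big(1-\cos(2\pi(\bar x-\bar y)/h)\big)\big].
$$
The term multiplying $z$ is at most $2\pi^2\delta^2$. Thus (a) and (b) hold with the absolute constant $r=a_1/(2\pi^2)$.

**Step 3: Loss of mass under the projection.** On $[0,1]$, the product of $e^{\pm2\pi\mathrm it}$ and a nonzero linear function is never linear. By compactness and scaling, every complex finite element function $v$ therefore has the following property. On each cell in $[h,1-h]$, the distance of $\mathcal U^{\pm1}v$ from the linear functions is at least a fixed fraction of the norm of $v$ on that cell.

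These cells carry a fixed fraction of $\|v\|^2$. Indeed, the first cell has mass $h|v(h)|^2/3$, the second has mass at least $h|v(h)|^2/4$, and the other end is symmetric. It follows that $\|\Pi\,\mathcal U^{\pm1}\Pi\|^2\le1-a_2$ for an absolute $a_2>0$. Hence
$$
0\preceq\Pi\rho_z\Pi\preceq(1-a_2z)\rho_0\qquad(0\le z\le r).\tag{5.5}
$$

**Step 4: Tensor products.** Let $\chi_h\ge0$ be the normalized interpolant of $\sin\pi x$. It is a one-dimensional discrete eigenfunction with eigenvalue at most $12$. All one-dimensional discrete eigenvalues are at most $12/h^2$. Take
$$
k=\lfloor k_*/2400\rfloor,\qquad W_z=\rho_z^{\otimes k}\otimes(|\chi_h\rangle\langle\chi_h|)^{\otimes(d-k)}.
$$
Since $W_0$ is supported in $V_h$, for $\varepsilon\le1/400$ we obtain
$$
F(0)\ge\frac\lambda{c+12d+12k/h^2}\ge\frac1{2+12k/(\lambda h^2)}\ge100\,\varepsilon.
$$
Because $K_h=\Pi_hK_h\Pi_h\succeq0$, inequality (5.5) gives
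$$
0\le F(z)\le(1-a_2z)^kF(0).
$$
Apply Lemma 4.1 with $M=F(0)$, $\Delta=F(0)/2$, and $z_0=1/(a_2k)$. For large $k_0$, this yields
$$
N^{\rm fun}_\varepsilon(K_h)=\Omega\big(\sqrt\varepsilon\,e^{a_3\sqrt k}\big)
$$
with an absolute $a_3>0$.

The nonnegative eigenfunction $\chi_h^{\otimes d}$ of $K_h$ has eigenvalue at least $1/2$. The argument of Theorem 3.1 therefore gives $N^{\rm fun}_\varepsilon(K_h)=\Omega(\varepsilon^{-2})$ as well. Multiplying this by the fourth power of the preceding bound eliminates $\varepsilon$ and proves the second statement. ∎

**Remark 5.2 (Comparison with the BPX circuit).** In the notation of [4], the operator $K_h$ is represented in the local orthonormal basis by $\lambda\,\mathcal EA_S^+\mathcal E^T$. The encodings constructed there give this product the normalization $2\lambda L/3$. Step functions on a finer dyadic mesh are first projected to level $L$ by the adjoint interlevel transfer.

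The functional is therefore estimated with $\mathcal O(\lambda L/\varepsilon)$ input queries and $\widetilde{\mathcal O}(dL^3\lambda/\varepsilon)$ uses of the multilevel encodings. For $c=0$, $h=1/4$, and $\varepsilon=\varepsilon_0$, the second count is $\widetilde{\mathcal O}(d^2)$. Every classical algorithm needs $\exp(\Omega(\sqrt d))$ queries.

## 6. Comparison and concluding discussion

For the continuous reaction–diffusion problem of [4], the speedup for functionals is at most quadratic in the number of data queries. Position measurements of the solution state also have a dimension-independent classical cost when $\|f\|/(\lambda\|u\|)$ is bounded, although our sampler is polynomial rather than logarithmic in $1/\varepsilon$. The BPX circuit does have a superpolynomial advantage for the Galerkin functional. That advantage appears at accuracies below the discretization error bound.

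For operators of higher order, the advantage can concern the exact solution at a fixed accuracy. Under superquadratic growth, one large frequency can dominate the energy while contributing little to the short-range correlations of the data. The parameter $\Gamma$ measures this effect exactly for separable convex symbols. The distance $D$ measures it up to a power and a logarithm for general convex forms.

Three questions remain open here: closing the gap between $D$ and $D^m\log(2d)$ in Theorem 5.2, finding a matching upper bound in Theorem 5.3, and proving a separation for smooth data with exact point values.

## Appendix A. Proof of Lemma 2.1

Let $n=2^L$, and let $n'\ge n$ be a power of two. Refining the mesh to $n'$ cells per coordinate appends qubits in the state $|+\rangle$.

For $1\le k\le n'$, let $\widetilde e_k$ be the normalized cellwise average of $e_k$ on the finer mesh. The norm of this average before normalization is at least $2/\pi$. These functions form the type-II discrete sine basis, whose transform has a circuit of size $\mathcal O(\log^2n')$ [23].

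Let $\widetilde K$ be diagonal in the corresponding tensor basis, with the eigenvalues of $K_\varphi$. It is encoded by the transforms and one eigenvalue-controlled rotation. The isometry $\mathcal J:\widetilde e_{\boldsymbol k}\mapsto e_{\boldsymbol k}$ satisfies $K_\varphi\mathcal J=\mathcal J\widetilde K$, so
$$
K_\varphi f-\widetilde Kf=K_\varphi(I-\mathcal J)f+(\mathcal J-I)\widetilde Kf.
$$

A one-dimensional unit step function $v$ on $n$ cells has total variation at most $2n$, including its boundary jumps. Hence $|(v,\widetilde e_k)|\le(\pi/2)|(v,e_k)|\le Cn/k$. For $\ell\le n'$, both $f$ and $\widetilde Kf$ therefore lie within $Cn\sqrt{d/\ell}$ of the span of the $\widetilde e_{\boldsymbol k}$ with $\max_qk_q\le\ell$.

On this span, $\|e_k-\widetilde e_k\|\le Ck/n'$ and telescoping over the coordinates give $\|\mathcal J-I\|\le Cd\,\ell^{3/2}/n'$. Choosing $\ell$ and then $n'$ polynomially large in $nd/\varepsilon$ makes the error at most $\varepsilon/2$. The remaining error is allocated to gate precision. ∎
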